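\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tf}{t_{\mathrm f}}

\begin{document}
\title{Optimality Conditions for Jump Linear Systems with Partially Observable Modes: A Short Proof of Necessity and Counterexamples to Sufficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit finite-horizon quadratic control of continuous-time Markov jump linear systems whose modes are observed only up to clusters. The main theorem of Jafari and Savla (arXiv:1707.09800, Theorem~1) gives a cost formula, and asserts that certain coupled matrix equations are necessary and sufficient for optimality of cluster-dependent linear gains. This theorem cannot be proved as stated, because its sufficiency part is false. We give two explicit counterexamples, one of which is scalar and possesses an optimal gain. For continuous data and piecewise continuous gains, we derive the cost formula and the necessity part from one elementary identity, without the minimum principle or dynamic programming. When the modes of each cluster have a common dynamic, the same identity gives a necessary and sufficient condition for a linear law to be optimal among bounded inputs that depend on the observed history. Finally, a four-mode example refutes the specialization to semi-Markov systems in that paper (Theorem~2): the proposed gains are not optimal, and every cluster-dependent linear law is outperformed by an affine one.
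\end{abstract}

\section{Introduction}

Plants that suffer faults or sudden changes of load are commonly described by a finite family of linear models, with a random process selecting the active one. If this process is a Markov chain whose state is known to the controller, the optimal quadratic regulator is a mode-dependent linear feedback \cite{Wonham70}. Often the controller knows only which \emph{cluster} of modes is active \cite{doVal02}. The result is a \emph{Markov jump linear system with partially observable modes} (MJLSPOM). A \emph{semi-Markov jump linear system} (S-MJLS) with phase-type holding times is of this kind, since the phases of a holding time are hidden.

Necessary conditions for optimality of linear gains without mode observation are well known in discrete time \cite{Vargas13,Dolgov15}. Jafari and Savla \cite[Theorem~1]{JS} obtain such conditions for a continuous-time MJLSPOM from the matrix minimum principle \cite{Athans67}, and argue by dynamic programming that they are also sufficient. For the clusters that arise from a S-MJLS, they propose an explicit linear law and assert that it is optimal even among nonlinear laws \cite[Theorem~2 and Remark~4]{JS}. They also report that a numerical example in a companion paper disproves sufficiency in discrete time \cite[Remark~3(iv)]{JS}. That example is the closest precedent we know for the counterexamples below.

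We set out to simplify the proof of \cite[Theorem~1]{JS}. This is impossible at full strength, since one of its three assertions is false. We prove the following instead. First, the two correct assertions, the cost formula and necessity, follow in a few lines from a single identity. Second, sufficiency fails, even when an optimal gain exists. Third, if the dynamic is common to the modes of each cluster, the identity yields an exact test for optimality among bounded inputs that depend on the observed history. In particular, sufficiency does hold when all clusters are singletons. Fourth, both optimality assertions made for S-MJLSs in \cite{JS} fail in one scalar example.

The tools are classical. The identity is a continuous-time, jump-system version of the cost-difference formula that underlies Kleinman's iteration \cite{Kleinman68}. Discrete-time versions appear in \cite{Fazel18} for the standard regulator, in \cite{Jansch20} for jump systems with observed modes, and in \cite{Duan23} for static output feedback. The needle variation that we insert in it is due to Pontryagin and his co-authors \cite{Pontryagin62}, and the second-moment equations can be found in \cite{Mariton90,Costa13}. We prove what we need, and use no result of \cite{JS}.

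Section~\ref{PRE} fixes notation, and Section~\ref{PS} states the problem and the assertions under study. Section~\ref{POM} treats a general MJLSPOM, and Section~\ref{SM} treats S-MJLSs. Section~\ref{CONC} concludes. Proofs are collected in the Appendix.

\section{Preliminaries and Notations}\label{PRE}

Let $\{r(t)\}$ be a homogeneous Markov chain on $\mathcal V=\{1,\ldots,n_v\}$ with right-continuous paths and transition rate matrix $\bar\Pi=[\pi_{ij}]$. We write $\delta_i(t)$ for the indicator of $\{r(t)=i\}$, and $\mu_i(t)=\E[\delta_i(t)]$. Time ranges over a finite interval $[0,\tf]$. For matrices $N_i(t)$ indexed by the modes, $N_r$ abbreviates $N_{r(t)}(t)$. A process is \emph{nonanticipative} if it is progressively measurable for the completed natural filtration of $r$.

\begin{lemma}\label{PRODUCT}
Let $z(t)=z(0)+\int_0^t\dot z(s)\,ds$, where $z(0)$ is deterministic and $\dot z$ is a bounded nonanticipative process with scalar or matrix values. Then $\E[z\delta_i]$ is Lipschitz in $t$, and for almost every $t$,
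\[
\frac{d}{dt}\E[z\delta_i]=\E[\dot z\delta_i]+\sum_{j\in\mathcal V}\pi_{ji}\E[z\delta_j].
\]
\end{lemma}

\emph{Proof}: See the Appendix.

\section{Problem Statement}\label{PS}

The system is
\begin{equation}\label{plant}
\dot x=A_rx+B_ru,\qquad x(0)=x_0\in\mathbb R^{n_x},
\end{equation}
where $x_0$ and $\mu(0)$ are given. An \emph{input} is a bounded nonanticipative process $u$ with values in $\mathbb R^{n_u}$. Under any input, $x$ and $\dot x$ are bounded. A family of \emph{gains} $\Gamma=\{\Gamma_i(t)\}_{i\in\mathcal V}$ generates the input
\begin{equation}\label{law}
u=\Gamma_rx.
\end{equation}
The cost is
\begin{equation}\label{cost}
J=\E\Big[\int_0^{\tf}\big(x^\top Q_rx+u^\top R_ru\big)dt+x^\top(\tf)S_{r(\tf)}x(\tf)\Big],
\end{equation}
where $Q_i\succeq0$, $S_i\succeq0$, $R_i\succ0$, and $A_i,B_i,Q_i,R_i$ are continuous in $t$. Gains are bounded and piecewise continuous. We take them right-continuous on $[0,\tf)$ and left-continuous at $\tf$, which only fixes finitely many values that do not affect $J$.

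The modes are partitioned into clusters $\mathcal C_1,\ldots,\mathcal C_q$. We call $\Gamma$ a \emph{cluster gain} if $\Gamma_i=\Gamma_j$ whenever $i$ and $j$ lie in the same cluster. A cluster gain is \emph{optimal} if it minimizes $J$ among cluster gains.

For given gains, put
\[
\bar A_i=A_i+B_i\Gamma_i,\qquad L_i=Q_i+\Gamma_i^\top R_i\Gamma_i,\qquad G_i=R_i\Gamma_i+B_i^\top\Lambda_i .
\]
The optimality conditions of \cite{JS}, numbered as in that paper, are
\begin{align}
M_k&:=\sum_{i\in\mathcal C_k}G_iX_i=0, && k=1,\ldots,q,\label{stat}\\
-\dot\Lambda_i&=\bar A_i^\top\Lambda_i+\Lambda_i\bar A_i+L_i+\sum_{j}\pi_{ij}\Lambda_j, && \Lambda_i(\tf)=S_i,\label{costate}\\
\dot X_i&=\bar A_iX_i+X_i\bar A_i^\top+\sum_{j}\pi_{ji}X_j, && X_i(0)=\mu_i(0)x_0x_0^\top.\label{cov}
\end{align}
For fixed gains, (\ref{costate}) and (\ref{cov}) are linear, so they define unique symmetric matrices $\Lambda_i(t)$ and $X_i(t)$ on $[0,\tf]$. Only (\ref{stat}) restricts the gains. Theorem~1 of \cite{JS} consists of three assertions.
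\begin{enumerate}[(A)]
\item \emph{Cost formula.} For arbitrary gains, $X_i=\E[xx^\top\delta_i]$ and
\begin{equation}\label{formula}
\begin{split}
J&=\int_0^{\tf}\sum_i\tr[L_iX_i]\,dt+\sum_i\tr[S_iX_i(\tf)]\\
&=\sum_i\tr[\Lambda_i(0)X_i(0)]=\sum_i\mu_i(0)\,x_0^\top\Lambda_i(0)x_0 .
\end{split}
\end{equation}
\item \emph{Necessity.} Every optimal cluster gain satisfies (\ref{stat})--(\ref{cov}) on $[0,\tf]$.
\item \emph{Sufficiency.} Every cluster gain that satisfies (\ref{stat})--(\ref{cov}) on $[0,\tf]$ is optimal.
\end{enumerate}

\section{Optimal Control for MJLSPOM}\label{POM}

\subsection{The Cost Formula and Necessity}

The next lemma compares an arbitrary input with a fixed family of gains.

\begin{lemma}\label{IDENTITY}
Fix any gains $\Gamma$, with their matrices $\Lambda_i$ and $G_i$. Let $\tilde u$ be any input, let $\tilde x$ be its state, and put $w=\tilde u-\Gamma_r\tilde x$. Then
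\begin{equation}\label{key}
J(\tilde u)=\sum_i\mu_i(0)\,x_0^\top\Lambda_i(0)x_0+\E\int_0^{\tf}\big(w^\top R_rw+2w^\top G_r\tilde x\big)dt .
\end{equation}
\end{lemma}

\emph{Proof}: See the Appendix.

Taking $w=0$ gives the cost of $\Gamma$. Taking $w$ supported on a short time interval gives (\ref{stat}).

\begin{theorem}\label{MAIN}
In the setting of Section~\ref{PS}, assertions (A) and (B) hold. More precisely, let $\Gamma$ be any cluster gain, let $t\in[0,\tf)$, and obtain $\Gamma^\epsilon$ by adding a constant matrix $D$ to the gain of $\mathcal C_k$ during $[t,t+\epsilon)$. Then
\begin{equation}\label{needle}
\lim_{\epsilon\downarrow0}\frac{J(\Gamma^\epsilon)-J(\Gamma)}{\epsilon}
=\sum_{i\in\mathcal C_k}\tr\big[D^\top R_i(t)DX_i(t)\big]+2\tr\big[D^\top M_k(t)\big],
\end{equation}
and this limit is non-negative for every $D$ if and only if $M_k(t)=0$.
\end{theorem}

\emph{Proof}: See the Appendix.

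\begin{remark}\label{PSD}\leavevmode
\begin{itemize}
\item[(i)] Thus (\ref{stat})--(\ref{cov}) say exactly that no needle variation lowers the cost to first order.
\item[(ii)] Apply (\ref{formula}) to the system started at time $t$ in mode $i$, from an arbitrary state. Since the cost is non-negative, $\Lambda_i(t)\succeq0$.
\end{itemize}
\end{remark}

\subsection{Failure of Sufficiency}

\begin{theorem}\label{FALSE}
Assertion (C) is false, already for constant data and a single cluster.
\begin{enumerate}[(i)]
\item For some system with an irreducible two-mode chain, a solution of (\ref{stat})--(\ref{cov}) is not even a local minimizer of $J$ in the supremum norm.
\item For some scalar system, an optimal cluster gain exists, yet another cluster gain satisfies (\ref{stat})--(\ref{cov}), with all $X_i(t)>0$, and has strictly larger cost.
\end{enumerate}
\end{theorem}

\emph{Proof}: Examples~\ref{ROT} and~\ref{SCALAR} prove (i) and (ii), respectively. $\hfill\blacksquare$

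\begin{example}\label{ROT}
Take two modes in one cluster, with $\pi_{12}=\pi_{21}=1$, $\mu_i(0)=1/2$, $n_x=n_u=2$ and $\tf=1$. With $e_1=[1,0]^\top$, let
\[
x_0=e_1,\quad A_i=Q_i=0,\quad B_1=I,\quad B_2=-I,\quad R_i=I,\quad S_i=8e_1e_1^\top .
\]
For the zero gain, $\Lambda_i\equiv8e_1e_1^\top$ and $X_i\equiv\frac12e_1e_1^\top$ in both modes. Since $B_1+B_2=0$, condition (\ref{stat}) holds. The cost is $8$.

Now use the constant gain $\left[\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}\right]$, where $0<\omega\le\pi/2$. In either mode the state rotates along the unit circle, and $|u|=\omega$. The terminal cost is at most $8$. With probability $e^{-1}$ no jump occurs, and then it equals $8-8\sin^2\omega$. Since $\sin\omega\ge2\omega/\pi$ and $e\pi^2<27$,
\[
J\le\omega^2+8-\frac8e\sin^2\omega\le8-\Big(\frac{32}{e\pi^2}-1\Big)\omega^2<8 .
\]
Hence arbitrarily small gains outperform the zero gain. $\hfill\square$
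\end{example}

The statement in \cite{JS} supposes that an optimal gain exists. The next example shows that (C) remains false under this hypothesis.

\begin{example}\label{SCALAR}
Take a scalar system with three modes in one cluster, $\bar\Pi=0$, $\mu_i(0)=1/3$, $x_0=\tf=1$, and
\[
A_i=Q_i=0,\quad B_i=i,\quad (R_1,R_2,R_3)=(1,48,576),\quad (S_1,S_2,S_3)=(105,0,0).
\]
For a gain $\gamma$, let $z(t)=\exp\int_0^t\gamma(s)ds$. In mode $i$ we have $x=z^i$ and $u=\dot z\,z^{i-1}$. Because $1+48z^2+576z^4=(1+24z^2)^2$, the Cauchy--Schwarz inequality gives
\[
3J=\int_0^1\Big(\frac{d}{dt}(z+8z^3)\Big)^2dt+105z(1)^2\ \ge\ F(z(1)),
\]
where $F(\zeta)=(\zeta+8\zeta^3-9)^2+105\zeta^2$. For each $\zeta>0$, equality with $z(1)=\zeta$ is attained by the smooth gain $\gamma_\zeta=\dot z/z$ defined by
\[
z+8z^3=9+ct,\qquad c=\zeta+8\zeta^3-9 .
\]
Since $F'(0)=-18$ and $F(\zeta)\to\infty$ as $\zeta\to\infty$, the minimum of $F$ on $[0,\infty)$ is attained at some $\zeta_*>0$. So $\gamma_{\zeta_*}$ is optimal, and its cost is less than $F(0)/3=27$. The cost of $\gamma_{1/2}$ is $F(1/2)/3=27.5$.

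It remains to check that $\gamma_{1/2}$ satisfies (\ref{stat}). We have $X_i=z^{2i}/3>0$ and $(1+24z^2)\dot z=c$, so
\[
3M_1=c\,(z+24z^3)+3\sum_i i\,\Lambda_iX_i .
\]
By (\ref{costate}) and (\ref{cov}), $\frac{d}{dt}(\Lambda_iX_i)=-R_i\gamma^2X_i$. Therefore
\[
3\dot M_1=c\,(1+72z^2)\dot z-(1+96z^2+1728z^4)\dot z^2=0,
\]
because $1+96z^2+1728z^4=(1+24z^2)(1+72z^2)$. At $t=1$ we have $z=1/2$ and $c=-15/2$, so $3M_1=-\frac{15}2\cdot\frac72+\frac{105}4=0$. Hence $M_1\equiv0$. $\hfill\square$
\end{example}

\begin{remark}
The sufficiency argument of \cite{JS} needs $V(t,X)=\sum_i\tr[\Lambda_i(t)X_i]$ to solve Bellman's equation at \emph{every} $X$. However, the given gains attain the infimum in that equation only at those $X$ for which $\sum_{i\in\mathcal C_k}G_i(t)X_i=0$ for all $k$. Condition (\ref{stat}) guarantees this only along their own trajectory. The same gap is visible in (\ref{key}). For a competitor $\Gamma+\Delta$, the cross term is $2\sum_i\tr[\Delta_i^\top G_i\tilde X_i]$, where $\tilde X_i$ are the second moments of the competitor, and (\ref{stat}) does not make it vanish.
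\end{remark}

\subsection{A Valid Converse}

Let $\{\mathcal G_t\}$ be the completed filtration generated by the index of the active cluster. An input is \emph{observation-based} if it is progressively measurable for $\{\mathcal G_t\}$.

\begin{theorem}\label{CONVERSE}
Let $\Gamma$ be a cluster gain, with state $x$.
\begin{enumerate}[(i)]
\item Suppose that $(A_i,B_i)$ is the same for all modes of each cluster. Then $\Gamma$ minimizes $J$ among observation-based inputs if and only if, for almost every $t$,
\begin{equation}\label{cond}
\sum_{j}\mathbb P[r(t)=j\mid\mathcal G_t]\;G_j(t)\,x(t)=0\qquad\text{almost surely}.
\end{equation}
\item For arbitrary $(A_i,B_i)$, if $G_iX_i\equiv0$ for each mode $i$ separately, then $\Gamma$ minimizes $J$ among all inputs. In particular, (C) holds when all clusters are singletons.
\end{enumerate}
\end{theorem}

\emph{Proof}: See the Appendix.

\section{Optimal Control of S-MJLSs}\label{SM}

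When the clusters are the phases of the holding times of a S-MJLS, the dynamic and the weights are common to the modes of each cluster. For such systems, \cite[Theorem~2 and Remark~4]{JS} assert that the gains
\begin{equation}\label{JSgain}
\Gamma_i=-R_i^{-1}B_i^\top\,\frac{\sum_{j\in\mathcal C_k}\mu_j\Lambda_j}{\sum_{j\in\mathcal C_k}\mu_j},\qquad i\in\mathcal C_k,
\end{equation}
are optimal, both among cluster gains and among feedback laws that are Lipschitz in $x$ and of linear growth. The following example refutes both assertions.

\begin{theorem}\label{SEMI}
Consider the chain $1\to2\to3\to4$ with unit rates, $r(0)=1$, mode $4$ absorbing, and clusters $\{1\},\{2,3\},\{4\}$. Let the system be scalar, with any $\tf>0$, and with
\[
x_0=1,\quad A_i=Q_i=0,\quad R_i=1,\quad (B_i)=(0,1,1,0),\quad (S_i)=(0,0,0,1).
\]
\begin{enumerate}[(i)]
\item No cluster gain that satisfies (\ref{costate}) and (\ref{JSgain}) on $(0,\tf]$ is optimal.
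\item Every cluster gain costs strictly more than some affine law $u=K_r x+b_r$, where $K_i(t)$ and $b_i(t)$ are bounded, piecewise continuous, and depend on $i$ only through its cluster.
\end{enumerate}
\end{theorem}

\emph{Proof}: See the Appendix.

\begin{remark}\leavevmode
\begin{itemize}
\item[(i)] This system represents exactly a three-mode S-MJLS with one exponential holding time, one Erlang holding time of order two, and one absorbing mode.
\item[(ii)] Formula (\ref{JSgain}) weights the phases by their probabilities given the \emph{current} cluster, whereas (\ref{cond}) weights them by their probabilities given the observed \emph{history}. These differ because the time already spent in a cluster is informative about the phase. That time also affects $x$, so the state and the phase are dependent within a cluster.
\item[(iii)] For optimal regulators under observed non-Markovian switching, see \cite{PourSafaei14} for a discounted infinite-horizon cost and \cite{Confortola16} for a finite horizon.
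\end{itemize}
\end{remark}

\section{Conclusion}\label{CONC}

The cost formula and the necessity part of \cite[Theorem~1]{JS} are short consequences of the identity (\ref{key}). The sufficiency part is false, and so are the optimality assertions of \cite[Theorem~2 and Remark~4]{JS}. When the dynamic is common within clusters, (\ref{cond}) is an exact test for optimality among observation-based inputs. We have not decided whether (C) itself holds under that extra hypothesis, and we have not examined the solvability of (\ref{costate}) coupled with (\ref{JSgain}). The counterexamples do not bear on the evaluation of given gains, or on the fitting of holding-time distributions, in \cite{JS}.

\section*{Appendix}

\emph{Proof of Lemma~\ref{PRODUCT}}: By the Markov property, the increment of $\E[z\delta_i]$ over $[t,t+h]$ equals
\[
\E\big[(z(t+h)-z(t))\,\delta_i(t+h)\big]+\sum_j\big(e^{\bar\Pi h}-I\big)_{ji}\,\E[z(t)\delta_j(t)] .
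\]
This is $O(h)$ uniformly in $t$. By Fubini's theorem, for almost every $t$ the path $z$ almost surely has derivative $\dot z(t)$ at $t$. For such $t$, divide by $h$ and let $h\downarrow0$, using the right-continuity of $\delta_i$ and bounded convergence. $\hfill\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{IDENTITY}}: We have $\dot{\tilde x}=\bar A_r\tilde x+B_rw$. Apply Lemma~\ref{PRODUCT} to $z=\tilde x^\top\Lambda_i\tilde x$, sum over $i$, and use (\ref{costate}):
\begin{align*}
\frac{d}{dt}\E[\tilde x^\top\Lambda_r\tilde x]
&=\E\Big[\tilde x^\top\Big(\dot\Lambda_r+\bar A_r^\top\Lambda_r+\Lambda_r\bar A_r+\sum_j\pi_{rj}\Lambda_j\Big)\tilde x+2w^\top B_r^\top\Lambda_r\tilde x\Big]\\
&=\E\big[-\tilde x^\top L_r\tilde x+2w^\top B_r^\top\Lambda_r\tilde x\big].
\end{align*}
The expected running cost is $\E[\tilde x^\top L_r\tilde x+2w^\top R_r\Gamma_r\tilde x+w^\top R_rw]$. The sum of these two quantities is $\E[w^\top R_rw+2w^\top G_r\tilde x]$. Integrating over $[0,\tf]$ and using $\Lambda_i(\tf)=S_i$ gives (\ref{key}). $\hfill\blacksquare$

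\medskip
\emph{Proof of Theorem~\ref{MAIN}}:

\emph{Cost formula}: Lemma~\ref{PRODUCT} with $z=xx^\top$ shows that the matrices $\E[xx^\top\delta_i]$ solve (\ref{cov}), so they equal $X_i$. Hence $\E[x^\top N_rx]=\sum_i\tr[N_iX_i]$ for any deterministic $N_i$, and (\ref{cost}) becomes the first line of (\ref{formula}). The second line is (\ref{key}) with $w=0$.

\emph{Necessity}: Let $\tilde x$ be the state under $\Gamma^\epsilon$. Then $w(s)=D\tilde x(s)$ if $s\in[t,t+\epsilon)$ and $r(s)\in\mathcal C_k$, and $w(s)=0$ otherwise. By (\ref{key}) and (\ref{formula}),
\[
J(\Gamma^\epsilon)-J(\Gamma)=\int_t^{t+\epsilon}\sum_{i\in\mathcal C_k}\E\big[\tilde x^\top\big(D^\top R_iD+2D^\top G_i\big)\tilde x\,\delta_i\big]ds .
\]
On this interval, $\tilde x=x+O(\epsilon)$ uniformly over sample paths, because the two states agree at time $t$ and have bounded derivatives. Since $R_i$, $G_i$ and $X_i$ are right-continuous, (\ref{needle}) follows. The first term on its right side is non-negative, so the limit is non-negative if $M_k(t)=0$. If $M_k(t)\ne0$, the limit is negative for $D=-\theta M_k(t)$ with small $\theta>0$. An optimal gain therefore has $M_k=0$ on $[0,\tf)$, and also at $\tf$ by left-continuity. $\hfill\blacksquare$

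\medskip
\emph{Proof of Theorem~\ref{CONVERSE}}: (i) The matrices $A_r,B_r,\Gamma_r$ depend only on time and the active cluster. Hence $x$ is adapted to $\{\mathcal G_t\}$. For the same reason, the observation-based inputs are exactly the processes $\tilde u=\Gamma_r\tilde x+w$, where $w$ is bounded and $\{\mathcal G_t\}$-progressive, $\dot{\tilde x}=\bar A_r\tilde x+B_rw$, and $\tilde x(0)=x_0$.

The difference $y=\tilde x-x$ is the state produced from the zero initial state by the input $v=\Gamma_ry+w$. Let $J_0(v)\ge0$ be the cost (\ref{cost}) of this pair. Lemma~\ref{IDENTITY} with zero initial state gives $J_0(v)=\E\int_0^{\tf}(w^\top R_rw+2w^\top G_ry)dt$. Subtracting this from (\ref{key}), we obtain
\[
J(\tilde u)-J(\Gamma)=J_0(v)+2\,\E\int_0^{\tf}w^\top G_rx\,dt=J_0(v)+2\,\E\int_0^{\tf}w^\top g\,dt .
\]
Here $g(t)=\E[G_rx(t)\mid\mathcal G_t]$, taken in its bounded optional version, is the left side of (\ref{cond}). If (\ref{cond}) holds, then $J(\tilde u)\ge J(\Gamma)$. Otherwise take $w=-\theta g$. Since $y$ and $v$ are linear in $w$, we have $J_0(v)=O(\theta^2)$, and so $J(\tilde u)<J(\Gamma)$ for small $\theta>0$.

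(ii) The hypothesis gives $\E|G_rx|^2=\sum_i\tr[G_iX_iG_i^\top]=0$. Apply (i) to the partition into singletons, for which every input is observation-based. $\hfill\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{SEMI}}: A cluster gain that is not optimal is outperformed by another cluster gain, which is an affine law with $b=0$. So it suffices to take an optimal cluster gain $\Gamma$, and to show that it violates (\ref{JSgain}) and is outperformed by an affine law.

Let $\gamma$ be its value on the cluster $\{2,3\}$, so that $G_j=\gamma+\Lambda_j$ for $j=2,3$. For $t>0$ we have $X_2,X_3>0$, and Theorem~\ref{MAIN} gives $G_2X_2+G_3X_3=0$. Thus $-\gamma$ is an average of $\Lambda_2$ and $\Lambda_3$ with positive weights, and $\gamma\le0$ by Remark~\ref{PSD}(ii). By (\ref{costate}), $\Lambda_3-\Lambda_2$ vanishes at $\tf$ and has left derivative $-1$ there. Hence $\Lambda_3>\Lambda_2\ge0$ on some interval $(t_0,\tf)$ with $t_0>0$. On this interval, $\gamma<0$ and $G_3>0$.

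Fix $t\in(t_0,\tf)$. On the event $r(t)\in\{2,3\}$, let $a\in[0,t]$ be the time since this cluster was entered. Then
\[
x(t)=\xi(a):=\exp\int_{t-a}^t\gamma(s)\,ds,
\]
and $\xi$ is continuous, positive, non-increasing and not constant. The density of $a$ is $e^{-(t-a)}e^{-a}=e^{-t}$ on the event $r(t)=2$, and $e^{-(t-a)}ae^{-a}=ae^{-t}$ on the event $r(t)=3$. Therefore
\[
I_p(t):=\E\big[(G_2\delta_2+G_3\delta_3)\,x^p\big]=e^{-t}\int_0^t(G_2+aG_3)\,\xi(a)^p\,da,\qquad p=0,1,2 .
\]
Condition (\ref{stat}) says that $I_2(t)=0$. So $G_2+aG_3=G_3(a-a_*)$ for some $a_*\in(0,t)$. For $p=0,1$, subtracting $\xi(a_*)^{p-2}I_2(t)=0$ gives
\[
I_p(t)=e^{-t}G_3\int_0^t(a-a_*)\big(\xi(a)^{p-2}-\xi(a_*)^{p-2}\big)\xi(a)^2\,da>0,
\]
because $\xi^{p-2}$ is continuous, non-decreasing and not constant.

On the cluster $\{2,3\}$, formula (\ref{JSgain}) says that $I_0=\mu_2G_2+\mu_3G_3=0$. It therefore fails on $(t_0,\tf)$, which proves (i).

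For (ii), let $\varphi(t)=\max\{t-t_0,0\}$, and use the affine law $\tilde u=\Gamma_r\tilde x-\theta\varphi\,(\delta_2+\delta_3)$. Then $\tilde x=x+O(\theta)$ uniformly, and (\ref{key}) gives
\[
J(\tilde u)-J(\Gamma)=-2\theta\int_{t_0}^{\tf}\varphi(t)I_1(t)\,dt+O(\theta^2),
\]
which is negative for small $\theta>0$. $\hfill\blacksquare$

\end{document}
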